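# A Treewidth Law for Learning Markov Random Fields: Pinned Modes and Free Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov random field is a distribution that obeys the conditional independences of a graph. How many samples are needed to learn one in total variation? For strictly positive fields on $m$ symbols, the exponent of $m$ is the clique number. Without positivity, the known bounds place it anywhere between the clique number and the treewidth plus one. We show that treewidth is the right parameter. On every graph of treewidth $t$, and for every $m\ge4$, learning requires $m^{t/\operatorname{polylog}t}$ samples. The exponent is linear in $t$ on graphs excluding a fixed minor, for all $m\ge2$, and on bounded-degree graphs with polynomially large alphabets. In particular, binary fields on the $k\times k$ grid need $2^{\Theta(k)}$ samples, while positive ones need $\Theta(k^2)$. The proofs construct exponentially many modes such that every separator pins one of its two sides, so the mode weights are unconstrained. The obstruction survives noise: positive distributions on the grid with nearly uniform conditionals and exponentially decaying conditional mutual information need $2^{\widetilde\Theta(k)}$ samples. All lower bounds are information-theoretic.

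## 1 Introduction

Graphical models make high-dimensional learning feasible by postulating conditional independences. For undirected graphs, there are two standard ways to turn these independences into a sample bound. If the distribution is strictly positive, the Hammersley–Clifford theorem factors it over cliques, and the number of parameters is exponential in the clique number $\omega$. For an arbitrary Markov distribution, the junction tree gives a factorization whose size is exponential in the treewidth $t$ (Lauritzen, 1996). On a $k\times k$ pixel grid, $\omega=2$ and $t=k$. Which parameter determines the cost of learning when conditional independence is the only assumption?

Two configurations already show where extra parameters can come from. On a connected graph, consider a mixture of the all-zero and all-one configurations. Every separator reveals which of the two occurred, so the mixture is Markov whatever its weights. Cai and Shi (2026) develop this phenomenon for masked prediction under the name *mode blindness*: once a context pins the mode, reweighting the modes barely changes the conditionals. They use it to show that a conditional training loss can miss a large error in the joint distribution.

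We apply their idea to the model class itself. Conditional independences are constraints on conditionals, so they too are blind to the weights of pinned modes. Each such mode adds a free parameter, and the learning problem becomes one of packing as many pinned modes as possible onto a graph. A small separator cannot identify one mode among exponentially many. However, it suffices for each separator to determine the mode on *one* of its two sides. This weaker property can be arranged with error-correcting codes, and it passes from a minor to the whole graph. Our contributions are:

1. We prove that the sample complexity is $m^{\widetilde\Theta(t)}$, up to a polynomial factor in the number of vertices, for every graph and every $m\ge4$ (Theorem 5.1).
2. We obtain the exponent $\Theta(t)$ on bounded-degree graphs with polynomially large alphabets, and on graphs excluding a fixed minor with any alphabet (Theorems 5.2 and 5.3).
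3. We deduce that a graph family is learnable from polynomially many samples, in the dimension and alphabet size, exactly when its treewidth is bounded (Corollary 5.1).
4. We show that positivity does not help when the Markov property holds only up to an error that decays exponentially with distance (Theorem 5.4).

## 2 Related Work

**Learning factorized models.** Polynomial sample bounds are known for bounded-degree positive factor graphs (Abbeel et al., 2006) and for Gibbs distributions with interactions of bounded order (Brustle et al., 2020). Devroye et al. (2020) show that Ising models on $G=(V,E)$ need $\Theta((|V|+|E|)/\varepsilon^2)$ samples. Each of these results assumes a factorization. Our lower bounds show that the conditional independences it implies cannot replace it.

**Learning from conditional independence.** A Markov distribution on a graph of treewidth $t$ is a Bayesian network of in-degree $t$, so the upper bounds of Canonne et al. (2017) and Bhattacharyya et al. (2021) apply. The only lower bounds we know of come from factorized subclasses and have exponent at most $\omega$. A parallel gap appears for Lipschitz densities. There, Vandermeulen et al. (2024) give a rate governed by a global parameter, graph resilience, and Vandermeulen et al. (2025) give the clique rate under positivity. We study finite alphabets and growing graphs. For computation, Chandrasekaran et al. (2008) and Marx (2010) show under complexity assumptions that treewidth is unavoidable in inference and constraint satisfaction. Our theorems are unconditional statistical counterparts, and they share the strategy of embedding a hard instance into an arbitrary graph.

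**Markov fields that are not Gibbs.** Moussouris (1974) gave a Markov distribution that does not factor. Geiger et al. (2006) study this distinction algebraically, and Rauh and Ay (2014) describe conditional-independence models in which the components of the support carry free weights. Closest in spirit is the work of Chandgotia and Meyerovitch (2016), who construct a subshift whose space of shift-invariant Markov specifications has uncountable dimension. Their construction concerns an infinite lattice and does not address sample complexity or general graphs.

**Codes and approximate Markov structure.** Our codes strengthen storage codes, in which each symbol is determined by its neighbors (Mazumdar, 2015). We build them from expander codes (Tanner, 1981; Sipser and Spielman, 1996), the three-dot rule of Ledrappier (1978), and random local equations. The exponential decay of conditional mutual information is called finite *Markov length* by Sang and Hsieh (2025), who relate it to decodability. Hu et al. (2025) use it to justify local denoisers in diffusion models. We determine its sample complexity on the square grid, up to logarithmic factors in the exponent.

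## 3 Problem Setup

Cited results and auxiliary lemmas are in Appendix A. The statements of the main text are proved in Appendix B.

**Graphs.** Throughout, $G=(V,E)$ has $d$ vertices and treewidth $t$, and $m\ge2$ is the alphabet size. A *separation* is a partition $(A,S,B)$ of $V$ with no edge between $A$ and $B$. The graph $G^{(b)}$ has vertex set $V\times[b]$, and distinct vertices $(u,i),(v,j)$ are adjacent when $u=v$ or $uv\in E$. The letters $c,C$ denote positive absolute constants that may change between statements. Logarithms are natural unless a base is shown.

**Definition 3.1 (Markov class).** The class $\mathcal M(G,m)$ consists of the distributions on $[m]^V$ under which $X_A$ and $X_B$ are independent given $X_S$, for every separation $(A,S,B)$.

This is the global Markov property. Our lower bounds therefore also hold under the weaker local and pairwise properties.

**Definition 3.2 (Sample complexity).** For a class $\mathcal P$, let $n(\mathcal P,\varepsilon)$ be the least number of independent samples from which some estimator $\hat p$ achieves
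$$\sup_{p\in\mathcal P}\mathbb E\,D_{\rm TV}(p,\hat p)\le\varepsilon .$$
We write $n(G,m,\varepsilon)$ when $\mathcal P=\mathcal M(G,m)$.

The estimator knows $G$, has unlimited computation, and may output any distribution. We always assume $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is the absolute constant in (F1) of Appendix A.

## 4 From Junction Trees to Pinned Modes

We first record the classical upper bound. We then introduce the families of modes that will nearly match it.

### 4.1 The Junction-Tree Bound

**Proposition 4.1 (Folklore).** For every $G$ and $m$, we have $n(G,m,\varepsilon)\le\lceil d^2m^{t+1}/\varepsilon^2\rceil$.

The estimator uses only the separations in one tree decomposition. The question is whether the many remaining separations can lower the exponent.

### 4.2 Pinned Codes and Mode Reweighting

**Definition 4.1 (Pinned code).** A *$b$-bit pinned code* on $G$ is an $\mathbb F_2$-linear subspace $\mathcal C\subseteq(\mathbb F_2^b)^V$ in which the support $\{v:z_v\ne0\}$ of every nonzero word $z$ induces a connected subgraph. Let $\kappa_b(G)$ be the largest dimension of such a code.

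The codewords serve as modes, and the next lemma explains the name.

**Lemma 4.1 (One-sided pinning).** Let $\mathcal C$ be a pinned code and $(A,S,B)$ a separation. Then either $z_A$ is a function of $z_S$ on all of $\mathcal C$, or $z_B$ is.

**Proposition 4.2 (Free mode weights).** Suppose $2^b\le m$, and identify $\mathbb F_2^b$ with a subset of $[m]$. Every distribution supported on a $b$-bit pinned code belongs to $\mathcal M(G,m)$. Consequently,
$$n(G,m,\varepsilon)\ge c\,2^{\kappa_b(G)}/\varepsilon^2 .$$

Three operations move pinned codes between graphs and alphabets.

**Lemma 4.2 (Transfer rules).** For all $b,j\ge1$:

1. If $H$ is a minor of $G$, then $\kappa_b(G)\ge\kappa_b(H)$.
2. $\kappa_b(G)=\kappa_1(G^{(b)})$.
3. $\kappa_{jb}(G)\ge j\,\kappa_b(G)$.

*Remark 4.1 (Why coding is needed).* Every code on a clique is pinned, so a clique minor of order $h$ gives $\kappa_1(G)\ge h$. This amounts to copying each variable across a connected set. On planar graphs it never gives more than four bits. To reach the treewidth, the modes must also satisfy parity constraints.

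## 5 Treewidth Governs Sample Complexity

We give the general lower bound, sharpen it in several regimes, and then extend it to positive distributions.

### 5.1 A Near-Linear Exponent on Every Graph

**Theorem 5.1 (Treewidth law).** For every graph $G$ and every $m\ge4$,
$$\frac{c}{\varepsilon^2}\;m^{\,t/(C\log^C(t+2))}\;\le\;n(G,m,\varepsilon)\;\le\;\Big\lceil\frac{d^2}{\varepsilon^2}\;m^{t+1}\Big\rceil .$$

The proof builds a graph with $O(N)$ vertices and edges that carries a binary pinned code of dimension $N$. For some $N=t/\operatorname{polylog}t$, that graph is a minor of $G^{(2)}$. The two copies of each vertex account for the requirement of four symbols.

*Remark 5.1 (No exceptional graphs).* Cliques show that the junction-tree exponent is necessary for some graphs of treewidth $t$. Theorem 5.1 applies to all of them. Small degree, small cliques and large girth can each lower the exponent by at most a polylogarithmic factor.

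### 5.2 Linear Exponents and Small Alphabets

**Theorem 5.2 (Large alphabets).** The bound $n(G,m,\varepsilon)\ge c\,m^\tau/\varepsilon^2$ holds with:

1. $\tau=t/(32\Delta)$, if $G$ has maximum degree $\Delta\ge1$ and $m\ge(4d\Delta)^{4\Delta}$;
2. $\tau=c\,t/\log(t+2)$, for every $G$, once $m$ exceeds a threshold depending only on $d$.

**Theorem 5.3 (All alphabets).** For $k\ge2$, the $k\times k$ grid satisfies
$$c\,2^{\lfloor k/2\rfloor}/\varepsilon^2\le n(G,2,\varepsilon)\le\lceil k^42^{k+1}/\varepsilon^2\rceil .$$
Moreover, for every $m\ge2$, the bound $n(G,m,\varepsilon)\ge c\,m^\tau/\varepsilon^2$ holds with:

1. $\tau=c_H\,t$, if $G$ excludes a fixed graph $H$ as a minor, where $c_H>0$ depends only on $H$;
2. $\tau=c\,t^{1/10}$, for every $G$.

Positive binary Markov fields on the grid are Ising models, which need only $\Theta(k^2/\varepsilon^2)$ samples. Dropping positivity thus changes the cost from polynomial to exponential in $k$.

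**Corollary 5.1 (Learnable graph families).** Fix $\varepsilon$ and a family $\mathcal G$ of graphs.

1. $n(G,m,\varepsilon)$ is bounded by a polynomial in $(d,m)$ over $G\in\mathcal G$ and $m\ge2$ if and only if $\mathcal G$ has bounded treewidth.
2. If $m$ is fixed and $\mathcal G$ excludes a fixed minor, then $n(G,m,\varepsilon)$ is polynomial in $d$ if and only if $t=O(\log d)$ on $\mathcal G$.

**Corollary 5.2 (Representation and testing).** Let $\tau$ be any of the lower-bound exponents in Theorems 5.1–5.3, under the corresponding hypotheses.

1. Any model class that approximates every member of $\mathcal M(G,m)$ to total variation $\varepsilon_0$ needs at least $c\,m^\tau$ bits to index its models.
2. There is $p_0\in\mathcal M(G,m)$ for which testing $p=p_0$ against $D_{\rm TV}(p,p_0)\ge\varepsilon$ needs $c\,m^{\tau/2}/\varepsilon^2$ samples, even under the promise $p\in\mathcal M(G,m)$.

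The first part applies to autoregressive, diffusion and energy-based networks with finite-precision parameters, however they are trained.

### 5.3 Positive Distributions with Finite Markov Length

The distributions above have zeros, as Hammersley–Clifford requires. Zeros become unnecessary when conditional independence holds only approximately. Let $\operatorname{dist}$ denote $\ell_\infty$ distance on $[k]^2$.

**Definition 5.1 (Positive, approximately Markov fields).** For $\theta\in(0,1/2)$, let $\mathcal A(k,\theta)$ consist of the strictly positive distributions on $\{0,1\}^{[k]^2}$ with two properties. First, the conditional probability that a pixel equals one, given all other pixels, always lies in $[\frac12-\theta,\frac12+\theta]$. Second, every partition $(A,S,B)$ with $A,B\ne\varnothing$ satisfies
$$I(X_A;X_B\mid X_S)\le8\min\{|A|,|B|\}^2\exp\!\big(-\tfrac12\theta^2\operatorname{dist}(A,B)\big).\tag{1}$$

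**Theorem 5.4 (Sample complexity at finite Markov length).** Fix $\theta\in(0,1/2)$ and $\varepsilon\le\varepsilon_0/2$. For all sufficiently large $k$,
$$\frac{c\,\theta\,k}{\sqrt{\log k}}\;\le\;\log n(\mathcal A(k,\theta),\varepsilon)\;\le\;\frac{C\,k\log(k/\varepsilon)}{\theta^2}.$$

The hard distributions are noisy, magnified codewords. Exact pinning is replaced by exponentially small residual uncertainty, the regime studied by Cai and Shi. Inequality (1) then holds for all mode weights simultaneously.

## 6 Conclusion

Conditional independence and clique factorization have very different statistical strength. Factorization reduces the cost of learning to the size of the cliques. Conditional independence alone gives essentially what a junction tree gives, because it leaves the weights of pinned modes free. On the grid, nearly the same cost applies to positive distributions of finite Markov length. A polynomial learning guarantee based on either form of locality therefore needs a further assumption that controls the mode weights. Appendix C lists the remaining gaps.

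## Appendix A: Lemmas and Auxiliary Results

### A.1 Results Taken from the Literature

A vertex set is *well-linked* if any two of its disjoint subsets of equal size are joined by that many vertex-disjoint paths. A multigraph has *expansion* $\alpha$ if at least $\alpha|A|$ edges leave each set $A$ containing at most half the vertices.

**(F1) The simplex** (classical; see Devroye and Lugosi, 2001, and Paninski, 2008). There are $c,\varepsilon_0>0$ such that the following hold for $K\ge2$ and $\varepsilon\le\varepsilon_0$. Learning an arbitrary distribution on $K$ points needs $cK/\varepsilon^2$ samples. Testing uniformity needs $c\sqrt K/\varepsilon^2$ samples. Every $\varepsilon_0$-cover of these distributions has at least $2^{cK}$ members.

**(F2) Spectral expanders** (Friedman, 2008). Let $D=1024$. For all large $N$, there is a simple $D$-regular graph on $N$ vertices whose nontrivial eigenvalues have absolute value at most $D/10$. By the expander mixing lemma, the number $e(A,B)$ of adjacent ordered pairs in $A\times B$ satisfies
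$$\big|e(A,B)-D|A||B|/N\big|\le(D/10)\sqrt{|A||B|}.\tag{2}$$

**(F3) Strong path-of-sets systems** (Chekuri and Chuzhoy, 2016). Suppose $t,w,\ell\ge3$ and $t\ge Cw(\ell\log t)^C$. Then $G$ contains disjoint vertex sets $S_1,\dots,S_\ell$, vertex-disjoint paths $P_1,\dots,P_w$, and $w$-element sets $T_j\subseteq S_j$. Each $T_j$ is well-linked in $G[S_j]$ and has exactly one vertex on each $P_i$. (The $P_i$ are obtained by concatenating the system's linkages within and between its clusters.)

**(F4) The cut-matching game** (Khandekar et al., 2009). Let $w$ be even. In each round, one player bisects $[w]$ and an opponent returns a perfect matching across the bisection. The first player has a randomized strategy under which, against any opponent, the union of the matchings has expansion $1/2$ with positive probability after at most $C\log^2w$ rounds.

**(F5) Minors of expanders** (Chuzhoy and Nimavat, 2019). A $w$-vertex graph with expansion $\alpha\in(0,1)$ and maximum degree at most $\ell$ contains as a minor every graph with at most $(\alpha/\ell)^C\,w/(C\log w)$ vertices and edges.

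**(F6) Well-linked sets** (Reed, 1997; Feige et al., 2008; see also Marx, 2010). A graph of treewidth $t\ge8$ has a well-linked set $W$ of size $\lceil t/4\rceil$. For such a set, one can send $c_1/(|W|\log|W|)$ units of flow between all pairs in $W$ simultaneously, with at most one unit through each vertex. Here $c_1\in(0,1]$ is absolute.

**(F7) Grid minors** (Chuzhoy and Tan, 2021; Demaine and Hajiaghayi, 2008). A graph of treewidth $t$ has a $g\times g$ grid minor with $g\ge c\,t^{1/10}$. If it excludes a fixed minor $H$, one can take $g\ge c_Ht$.

### A.2 A Sparse Graph with Exponentially Many Pinned Modes

**Lemma A.1.** For all large $N$, there is a graph $H_N$ with at most $CN$ vertices and edges such that $\kappa_1(H_N)\ge N$.

*Proof.* We use the expander code of Sipser and Spielman on the graph $F$ from (F2). Place a symbol of $\mathbb F_{1024}$ on each edge. Require the $D$ symbols at each vertex to lie in a Reed–Solomon code of codimension $D/4$, whose distance is $D/4+1$. The solution space has dimension at least $ND/2-ND/4\ge N$. Let each vertex store its incident symbols, which takes $b=10D$ bits.

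Let $A$ be a connected component of the support of a nonzero word. Every vertex of $A$ has more than $D/4$ nonzero incident edges, and both endpoints of each such edge lie in $A$. By (2),
$$D|A|/4<e(A,A)\le D|A|^2/N+D|A|/10,$$
so $|A|>3N/20$. A second component $B$ would satisfy the same bound and have $e(A,B)=0$. Then (2) would give $\sqrt{|A||B|}\le N/10$, a contradiction.

The code is therefore pinned, and $\kappa_b(F)\ge N$. Take $H_N=F^{(b)}$ and apply Lemma 4.2(2). ∎

### A.3 Minors of the Doubled Graph

The next lemma combines (F5) with the congestion-two expander embedding used by Chekuri and Chuzhoy (2015).

**Lemma A.2.** If $t$ exceeds an absolute constant, then every graph with at most $t/\log^Ct$ vertices and edges is a minor of $G^{(2)}$.

*Proof.* Choose $\ell=\Theta(\log^2t)$ large enough for (F4) at every $w\le t$. Apply (F3) with an even $w\le t$ such that $w\ge t/\log^{O(1)}t$.

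Play the cut-matching game on the indices of $P_1,\dots,P_w$. In round $j$, the bisection splits $T_j$ into equal halves. Join them by vertex-disjoint *connecting paths* inside $G[S_j]$, and return the induced matching. By (F4), some play produces a multigraph with expansion $1/2$ in at most $\ell$ rounds. Its underlying simple graph $F$ has degree at most $\ell$ and expansion $1/(2\ell)$.

For $i\in[w]$, form a branch set from $P_i\times\{1\}$ together with $Q\times\{2\}$ for each connecting path $Q$ that starts on $P_i$. These sets are connected in $G^{(2)}$. They are disjoint, because the connecting paths of different rounds lie in different sets $S_j$. If $Q$ starts on $P_i$ and ends on $P_{i'}$, the two copies of its last vertex join the two branch sets. Hence $F$ is a minor of $G^{(2)}$, and (F5) completes the proof. ∎

### A.4 Pinned Codes from Random Local Equations

The first-moment calculation below follows ideas from random network coding (Ho et al., 2006) and random tensor networks (Hayden et al., 2016).

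**Lemma A.3.** Let $G$ be connected, and give its edges positive integer multiplicities. Counting with multiplicity, let $D$ bound the degrees and let $\partial A$ be the number of edges leaving $A$. Suppose that a set $W$ with $|W|\ge2$ and an integer $h\ge1$ satisfy
$$\partial A\ge h|A\cap W|\qquad\text{whenever }|A\cap W|\le|W|/2.\tag{3}$$
If $m\ge(4dD)^{4D}$, then $G$ has a pinned code with at most $\log_2m$ bits per vertex and at least $m^{h|W|/(8D)}$ words.

> **Proof intuition.** The whole graph has $h|W|$ more unknowns than equations. A set containing at most half of $W$ has more equations than internal unknowns, so it is unlikely to support a solution.

*Proof.* *Step 1: construction.* Let $R\le dD/2$ be the number of edges with multiplicity. Set $b=\lfloor\log_2m/(4D)\rfloor$ and $q=2^b$. Then $q\ge2dD\ge4R$ and $q\ge m^{1/(8D)}$.

Place a vector of $\mathbb F_q^4$ on each copy of an edge. At each vertex $v$, impose $2\deg(v)-h\mathbf 1\{v\in W\}$ independent, uniformly random homogeneous linear equations on the incident vectors. This number is nonnegative by (3). There are $4R$ unknowns and $4R-h|W|$ equations, hence at least $q^{h|W|}$ solutions. Each vertex stores its incident vectors, using at most $4Db\le\log_2m$ bits.

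*Step 2: every support contains a majority of $W$.* Fix a nonempty set $A$ with $|A\cap W|\le|W|/2$, and let $e(A)$ count its internal edges. At most $q^{4e(A)}$ assignments have support exactly $A$. Under such an assignment, each vertex of $A$ sees a nonzero vector, so each of its equations holds independently with probability $1/q$. There are $4e(A)+2\partial A-h|A\cap W|$ such equations. The expected number of solutions with support $A$ is thus at most
$$q^{-2\partial A+h|A\cap W|}\le q^{-\partial A}.$$
Since $G$ is connected and $A\ne V$, the set of edges leaving $A$ is nonempty and determines $A$ up to complementation. Summing over $A$ gives at most
$$2\big((1+1/q)^R-1\big)\le2(e^{1/4}-1)<1.$$
Fix equations for which no such solution exists.

*Step 3: connectivity.* Restrict a solution to the edges inside one component of its support. Each vertex then sees either its original vectors or all zeros, so the restriction is a nonzero solution. By Step 2, every component contains more than half of $W$. There can be only one component. ∎

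### A.5 A Binary Pinned Code on the Grid

We use Ledrappier's parity rule on a triangular array. Colin de Verdière (1998) used such arrays to relate eigenvalue multiplicity to treewidth. The induction in Step 2 adapts Schensted's reduction for the game of Y.

**Lemma A.4.** The $g\times g$ grid has $\kappa_1\ge\lfloor g/2\rfloor$.

*Proof.* *Step 1: construction.* Let $Y_k$ have as vertices the triples $u\in\mathbb Z_{\ge0}^3$ with sum $k-1$. For each nonnegative triple $u$ with sum $k-2$, join $u+e_1,u+e_2,u+e_3$ in a *check triangle*. Call $z:Y_k\to\mathbb F_2^a$ a *solution* if it sums to zero on every check triangle. For $a=1$, the solutions form a space of dimension at least $\binom{k+1}2-\binom k2=k$.

*Step 2: any two nonzero solutions have intersecting supports.* We induct on $k$, for all $a$ at once. The case $k=1$ is immediate. For $k\ge2$, define
$$\hat z:Y_{k-1}\to\mathbb F_2^{3a},\qquad\hat z(u)=\big(z(u+e_1),z(u+e_2),z(u+e_3)\big).$$
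This is a solution, because $\sum_jz(u+e_i+e_j)=0$ for each $i$ and each $u$ with sum $k-3$. It is nonzero when $z$ is, because the check triangles cover $Y_k$. By induction, two nonzero solutions $z,z'$ are both nonzero on some common check triangle. A nonzero triple with sum zero has at least two nonzero entries, so their supports meet there.

*Step 3: connectivity.* The nonzero vertices of a check triangle are mutually adjacent. Restricting a solution to one component of its support therefore gives a solution. By Step 2, there is only one component. Thus $\kappa_1(Y_k)\ge k$.

*Step 4: embedding.* Assign to $u\in Y_k$ the two grid points $(2u_1+u_2,\,u_2)$ and $(2u_1+u_2+1,\,u_2)$. These dominoes are disjoint, and the three dominoes of each check triangle are pairwise adjacent. Hence $Y_k$ is a minor of the $2k\times k$ grid. Apply Lemma 4.2(1) with $k=\lfloor g/2\rfloor$. ∎

## Appendix B: Proofs of Statements

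### B.1 Proof of Proposition 4.1

Root a tree decomposition of width $t$, and order the vertices by the depth of their highest bag. Let $\pi(v)$ consist of the earlier vertices in the highest bag of $v$. Then $|\pi(v)|\le t$, and $\pi(v)$ separates $v$ from all other earlier vertices. Hence $p(x)=\prod_vp(x_v\mid x_{\pi(v)})$.

Let $\bar p$ be the empirical distribution. Define $\hat p$ by the same product with the conditionals of $\bar p$, chosen arbitrarily on unseen contexts. Write $F_v=\pi(v)\cup\{v\}$. Coupling the coordinates in order gives
$$D_{\rm TV}(p,\hat p)\le\frac12\sum_v\sum_yp_{\pi(v)}(y)\,\big\|p_v(\cdot\mid y)-\bar p_v(\cdot\mid y)\big\|_1\le\sum_v\|p_{F_v}-\bar p_{F_v}\|_1.\tag{4}$$
For the last step, the sum over $y$ is at most $\|p_{F_v}-\bar p_{F_v}\|_1+\|p_{\pi(v)}-\bar p_{\pi(v)}\|_1$, and marginalization contracts the norm. By Cauchy–Schwarz, each term on the right of (4) has expectation at most $\sqrt{m^{t+1}/n}$. ∎

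### B.2 Proofs of Lemma 4.1 and Proposition 4.2

Suppose that $z_S$ determines neither side. Taking differences of codewords gives $z,z'\in\mathcal C$ that vanish on $S$, with $z_A\ne0$ and $z'_B\ne0$. Their supports are connected, so they lie in $A$ and $B$ respectively. Then $z+z'$ has disconnected support, a contradiction. This proves the lemma.

Under any distribution on $\mathcal C$, one of $X_A,X_B$ is therefore constant given $X_S$, which implies conditional independence. Thus $\mathcal M(G,m)$ contains all distributions on $|\mathcal C|$ points, and (F1) applies. Estimates with mass outside $\mathcal C$ do not help, since mapping those configurations to a fixed codeword cannot increase the error. ∎

### B.3 Proof of Lemma 4.2

For (1), copy the symbol of each vertex of $H$ to every vertex of its branch set, and place zero elsewhere. This map is linear and injective. A connected support in $H$ becomes a connected union of branch sets.

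For (2), identify the $b$ bits at $v$ with the vertices $(v,1),\dots,(v,b)$. A nonempty subset of $G^{(b)}$ is connected exactly when its projection to $G$ is connected.

For (3), any two nonzero words of a pinned code have supports that intersect or are adjacent, since otherwise their sum has disconnected support. The support of a $j$-tuple of words is thus a union of connected sets that pairwise intersect or are adjacent. It follows that $\mathcal C^j$ is pinned. ∎

### B.4 Proof of Theorem 5.1

The upper bound is Proposition 4.1. For the lower bound, first let one vertex have an arbitrary distribution and keep all others constant. By (F1),
$$n(G,m,\varepsilon)\ge c\,m/\varepsilon^2.\tag{5}$$
After adjusting constants, (5) handles bounded $t$, here and in Theorems 5.2 and 5.3.

For large $t$, Lemmas A.1 and A.2 give $N\ge t/\log^Ct$ such that $H_N$ is a minor of $G^{(2)}$. By Lemma 4.2,
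$$\kappa_2(G)=\kappa_1(G^{(2)})\ge\kappa_1(H_N)\ge N.$$
Set $j=\lfloor\log_4m\rfloor$. Since $m\ge4$, we have $j\ge\frac14\log_2m$. Then $2^{2j}\le m$ and $2^{\kappa_{2j}(G)}\ge2^{jN}\ge m^{N/4}$. Apply Proposition 4.2. ∎

### B.5 Proof of Theorem 5.2

By (5), assume $t\ge8$. Pass to a connected component of treewidth $t$, and take $W$ from (F6).

*Part 1.* Use unit multiplicities, $h=1$ and $D=\Delta$. If $|A\cap W|\le|W|/2$, there are $|A\cap W|$ disjoint paths from $A\cap W$ to $W\setminus A$. Each contains an edge leaving $A$, so (3) holds. Lemma A.3 gives at least $m^{t/(32\Delta)}$ codewords.

*Part 2.* Let $f_e$ be the total flow on edge $e$ in (F6), so that $\sum_{e\ni v}f_e\le2$. Set $M=\lceil4d/c_1\rceil$, and give $e$ multiplicity $\lfloor Mf_e\rfloor+1$. All degrees are at most $D=3M$. When $|A\cap W|\le|W|/2$, the flow crossing the boundary of $A$ shows that
$$\partial A\ge\frac{c_1M\,|A\cap W|\,|W\setminus A|}{|W|\log|W|}\ge\frac{c_1M}{2\log|W|}\,|A\cap W|.$$
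Thus (3) holds with $h=\lfloor c_1M/(2\log|W|)\rfloor\ge c_1M/(4\log|W|)$. For $m\ge(4dD)^{4D}$, Lemma A.3 gives the exponent $h|W|/(24M)\ge c\,t/\log(t+2)$.

Proposition 4.2 completes both parts. ∎

### B.6 Proofs of Theorem 5.3 and the Corollaries

The $k\times k$ grid has treewidth $k$, so its bounds follow from Lemma A.4 and Propositions 4.1 and 4.2.

Suppose $G$ has a $g\times g$ grid minor with $g\ge2$, and set $b=\lfloor\log_2m\rfloor\ge\frac12\log_2m$. Lemmas 4.2 and A.4 give $2^{\kappa_b(G)}\ge2^{b\lfloor g/2\rfloor}\ge m^{g/6}$. The remaining claims of Theorem 5.3 follow from (F7).

For Corollary 5.1(1), Proposition 4.1 gives sufficiency. Conversely, fix $G\in\mathcal G$ and let $m\to\infty$ in Theorem 5.1. The degree of the polynomial then bounds $t/(C\log^C(t+2))$, and hence bounds $t$. Part (2) follows from Proposition 4.1 and Theorem 5.3(1).

Each lower bound above exhibits all distributions on at least $\max\{2,m^\tau\}$ points inside $\mathcal M(G,m)$. The covering and testing parts of (F1) then give Corollary 5.2. ∎

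### B.7 Proof of Theorem 5.4

> **Proof intuition.** Repeat each bit of a pinned codeword over a small square and add noise. A thick separator allows the nearby bits to be decoded, and these bits determine one side. The conditional mutual information is then controlled by the decoding error, whatever the mode weights.

*Step 1: construction.* Set $s=\lceil\theta^{-1}\sqrt{\log(4k^2)}\rceil$ and $g=\lfloor k/s\rfloor$. For large $k$, we have $s\ge8$ and $g\ge2$. Tile a $gs\times gs$ square with $s\times s$ blocks. By Lemma A.4, the grid of blocks has a binary pinned code $\mathcal C$ with at least $2^{\lfloor g/2\rfloor}$ words.

Draw $Z$ from an arbitrary distribution $\nu$ on $\mathcal C$. Each pixel of block $u$ independently equals $Z_u$ with probability $\frac12+\theta$. Pixels outside the square are independent fair bits. Call the resulting distribution $p_\nu$. It is strictly positive, and its single-pixel conditionals are convex combinations of $\frac12\pm\theta$.

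By Hoeffding's inequality, the majority of $j$ pixels in a block misidentifies its bit with probability at most $e^{-2\theta^2j}$. This bound holds conditionally on each value of $Z$.

*Step 2: reduction to decoding.* Fix a partition $(A,S,B)$. Deleting the outside pixels preserves the mutual information and can only decrease the right side of (1), so we ignore them. If $A$ or $B$ becomes empty, the mutual information is zero. Otherwise, assume $a:=|A|\le|B|$, and put $r=\operatorname{dist}(A,B)$. Let $\mathsf A$ and $\mathsf B$ be the sets of blocks meeting $A$ and $B$.

Steps 3 and 4 show that one of $Z_{\mathsf A},Z_{\mathsf B}$ can be decoded from $X_S$ with failure probability
$$\delta\le5a\,e^{-\theta^2(r-1)}.\tag{6}$$
Assume this for now, and let $\Phi$ indicate failure. Given $X_S$ and $\Phi=0$, one of the two vectors is constant. The noise on $A$, $S$ and $B$ is independent, so data processing gives
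$$I(X_A;X_B\mid X_S)\le I(Z_{\mathsf A};Z_{\mathsf B}\mid X_S)\le H(\Phi)+\delta a\le3a\sqrt\delta .$$
Here we used $|\mathsf A|\le a$ and $H(\Phi)\le2\sqrt\delta$. Since $3\sqrt5\,e^{\theta^2/2}<8$, inequality (6) implies (1).

*Step 3: decoding when $r<8s$.* Inequality (6) is trivial for $r=1$, so let $r\ge2$. Call a block *visible* if it has at least $(r-1)/2$ pixels in $S$, and *hidden* otherwise. Since $(r-1)/2<s^2$, every hidden block meets $A$ or $B$.

Any pixel path from $A$ to $B$ contains at least $r-1$ pixels of $S$. Therefore no hidden block meets both $A$ and $B$. For the same reason, no hidden block meeting $A$ is adjacent to a hidden block meeting $B$.

Let $U$ be the set of hidden blocks meeting $A$, and let $T$ be the set of their neighbors outside $U$. By the previous paragraph, all blocks in $T$ are visible. Also $|T|\le4a$. By Lemma 4.1, $Z_T$ determines either $Z_U$ or all bits outside $U$.

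In the first case, $Z_{\mathsf A}$ is determined by $Z_T$ and the bits of the visible blocks in $\mathsf A$. In the second, $Z_T$ determines $Z_{\mathsf B}$, because $\mathsf B\cap U=\varnothing$. Either way, it suffices to decode at most $5a$ visible blocks. A union bound gives (6).

*Step 4: decoding when $r\ge8s$.* Set $J=\lfloor r/s\rfloor-1\ge r/(2s)$. The $\ell_\infty$ distance between $\mathsf A$ and $\mathsf B$ in the grid of blocks exceeds $J$. For $1\le j\le J$, consider the shell of blocks at distance exactly $j$ from $\mathsf A$. These shells are disjoint and lie entirely in $S$, and each separates $\mathsf A$ from $\mathsf B$. By Lemma 4.1, some $J'\ge J/2$ of them all determine the same one of $Z_{\mathsf A},Z_{\mathsf B}$.

Given $Z$, these shells are decoded independently, each with error probability at most $k^2e^{-2\theta^2s^2}\le\frac14e^{-\theta^2s^2}$. The majority of their $J'$ guesses fails with probability at most
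$$2^{J'}\big(\tfrac14e^{-\theta^2s^2}\big)^{J'/2}=e^{-\theta^2s^2J'/2}\le e^{-\theta^2sr/8}\le e^{-\theta^2r}.$$
This proves (6), so $p_\nu\in\mathcal A(k,\theta)$ for every $\nu$.

*Step 5: the lower bound.* Samples from $p_\nu$ can be simulated from samples from $\nu$. Blockwise majority maps $p_\nu$ to a distribution within $k^2e^{-2\theta^2s^2}\le1/(16k^2)$ of $\nu$. For large $k$, an estimator of $p_\nu$ with error at most $\varepsilon_0/2$ therefore yields an estimator of $\nu$ with error at most $\varepsilon_0$. By (F1), it needs at least $c\,2^{\lfloor g/2\rfloor}$ samples. Finally, $g\ge c\,\theta k/\sqrt{\log k}$.

*Step 6: the upper bound.* Let $p\in\mathcal A(k,\theta)$. Divide the columns into strips of width $r=\lceil2\theta^{-2}\log(16k^5/\varepsilon^2)\rceil$, allowing a narrower last strip. Let $X^{j}$ be the contents of strip $j$. Let $q$ be the Markov chain on strips with the same consecutive-pair marginals as $p$. By the chain rule and (1),
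$$D_{\rm KL}(p\|q)=\sum_jI(X^{j+1};X^{<j}\mid X^j)\le\sum_jI(X^{>j};X^{<j}\mid X^j)\le8k^5e^{-\theta^2r/2}\le\frac{\varepsilon^2}2.$$
Pinsker's inequality gives $D_{\rm TV}(p,q)\le\varepsilon/2$. Inequality (4), applied to the chain, involves only its consecutive-pair marginals, which can be estimated from samples of $p$. The plug-in chain thus has expected distance at most $k\sqrt{2^{2kr}/n}$ from $q$. Taking $n=\lceil4k^22^{2kr}/\varepsilon^2\rceil$ completes the proof. ∎

## Appendix C: Limitations and Open Directions

**Logarithmic factors.** On general graphs, we determine the exponent up to a polylogarithmic factor in $t$, and up to a single logarithm for large alphabets. We do not know whether the exponent is always $\Theta(t)$. The two sides of Theorem 5.4 also differ by logarithmic factors in the exponent.

**Two and three symbols.** For $m\in\{2,3\}$, we prove a linear exponent on graphs excluding a fixed minor, but only the exponent $\Omega(t^{1/10})$ in general. A near-linear bound by our method would require a substitute for the second bit at each vertex in Lemma A.2.

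**Worst-case distributions.** The hard distributions are designed, and we make no claim that natural data resemble them. The results identify what the stated locality assumptions can guarantee on their own.
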